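\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Nd}{Nd}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}

\title{Identifiability of AMP chain graph models by comparison of noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the identifiability theorems of Wang and Bhattacharyya for Andersson-Madigan-Perlman (AMP) chain graph models. We compare two models of one distribution at their first disagreement. When the chain components are unknown, it is enough to examine a single set, the intersection of one component from each model. The only tools are Pythagoras' theorem and Schur's determinant formula, so the result extends from linear Gaussian models to nonlinear and non-Gaussian ones.

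When the components are known, the original argument relies on a positive definiteness assumption. We recover the theorem under that assumption and determine exactly for which matrix functions it can be relaxed to ordinary non-degeneracy. The same proof shows that both of the original recovery algorithms are correct.
\end{abstract}

\section{Introduction}

A chain graph divides a set of variables into \emph{chain components}. Undirected edges record association inside a component, and directed edges arrange the components in a directed acyclic graph (DAG). Under the AMP interpretation \cite{AMP}, the basic example is an \emph{additive noise model}
\begin{equation}\label{eq:anm}
X_\tau=f_\tau(X_{\Pa(\tau)})+Z_\tau ,
\end{equation}
with one equation for each component $\tau$ and independent centered noise vectors $Z_\tau$ of covariance $\Sigma_\tau$. In a \emph{linear Gaussian} model, the $f_\tau$ are linear and the $Z_\tau$ are Gaussian.

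Many such models can generate the same distribution, and the problem of \emph{identifiability} is to find conditions that single out one. Wang and Bhattacharyya \cite{WB} gave two sets of conditions, both extending the equal variance criterion for DAGs \cite{PB}. We prove both of their theorems by one argument.

\begin{enumerate}
\item[(i)] \textbf{Known chain component decomposition} (\cite[Theorem 3.1]{WB}). The model is identifiable if $d(\Sigma_\tau)$ never decreases along some topological order, where $d$ is a given positive and super-additive matrix function. The proof in \cite{WB} takes the covariance contributed by missing parents to be positive definite, in line with that paper's convention on covariance matrices. Theorem~\ref{thm:known} proves this statement. It also shows that a nonzero contribution suffices for the determinant, the trace, the permanent and every other strictly increasing $d$. For all remaining $d$, a nonzero contribution does not suffice (Proposition~\ref{prop:sharp}).

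\item[(ii)] \textbf{Unknown chain component decomposition} (\cite[Theorem 4.1]{WB}). A linear Gaussian model is identifiable, components included, under the following conditions. The numbers $\det\Sigma_\tau$ exceed $1$ and never decrease along some topological order. Moreover, each nonempty proper part of $Z_\tau$, given the rest of $Z_\tau$, has covariance determinant below $1$. Theorem~\ref{thm:general} proves this without assuming linearity, Gaussianity or independence of the noise.
\end{enumerate}

\subsection{Technical Overview}

Three variables are enough to show the whole idea.

\paragraph{Known chain components.}
Suppose that $X$ is generated both by $\{1,2\}\to\{3\}$ and by $\{3\}\to\{1,2\}$, with nonzero effects. Write $\delta$ and $\delta'$ for the determinants of the noise covariances in the two models. The vector $X_{12}$ is pure noise in the first model and noise plus signal in the second, so $\delta'_{12}<\delta_{12}$. Likewise $\delta_3<\delta'_3$. If both models are monotone, then $\delta_{12}\le\delta_3<\delta'_3\le\delta'_{12}<\delta_{12}$, which is absurd.

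\paragraph{Unknown chain components.}
Suppose that a Gaussian $X$ is generated both by $\{1,2\}\to\{3\}$ and by $\{1\}\to\{2,3\}$, and that both models satisfy the conditions in (ii). Consider the intersection $\{1,2\}\cap\{2,3\}$. In the first model, $\Var(X_2\mid X_1)$ is the variance of part of a component given the rest, so it is below $1$. In the second model,
\[
\Var(X_2\mid X_1)=\Var(Z'_2)=\frac{\det\Sigma'_{23}}{\Var(Z'_3\mid Z'_2)}>1 .
\]
In general, we intersect the \emph{first} component $\tau$ of one model with the \emph{last} component of the other model that meets $\tau$. The same conflict then forces these two components to coincide.

The proof in \cite{WB} instead solves a minimization problem over all sets of variables. It factors the determinant of an arbitrary set over all the components, bounds every factor by the law of conditional covariance and super-additivity of the determinant, and follows the equality cases back through the product. It is written out for the case of a unique topological order. Our proof needs no minimization over sets, no product over components, no super-additivity of the determinant and no Gaussian conditioning. Ties and multiple topological orders need no separate treatment.

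\subsection{Related Work}

Peters and B\"uhlmann \cite{PB} proved identifiability of Gaussian DAG models with equal noise variances. The plan of comparing two models is already theirs. They work upward from the sinks and use a $d$-separation analysis to find a reversed edge. Pe\~na \cite{Pena} compares two Gaussian AMP models with equal variances, assuming faithfulness.

Ghoshal and Honorio \cite{GH} and Chen, Drton and Wang \cite{CDW} recover a DAG by sorting conditional variances. Park \cite{Park} and Gao, Ding and Aragam \cite{GDA} carry this approach to nonlinear models, and \cite{WB} carries it to chain graphs. The variance comparison in our Section~\ref{sec:known} is the one underlying these works, and our main simplification is in Section~\ref{sec:general}. Schur's formula and its consequence \eqref{eq:part} are also used in \cite{WB}. Testing the first piece of one decomposition against the last piece of another that it meets is a classical device, familiar from the uniqueness of Harder--Narasimhan filtrations \cite{HN}. We borrow that idea but use no result from that theory.

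Later work treats unequal variances in DAGs by majorization \cite{DN,CK}. Gaussian chain graphs have also been identified from sparse plus low-rank decompositions \cite{ZZW,FQW}, under different hypotheses. We know of no earlier proof of the theorem for unknown components other than that of Wang and Bhattacharyya.

\section{Notations and Preliminaries}

\paragraph{Probability.}
All random variables have finite second moments. Equalities between them, and the phrase ``is a function of'', are meant almost surely. We write
\[
D(Y)=\det\Cov(Y),
\]
with $D=1$ for the empty vector. Let $Y$ be a centered vector indexed by $S$, with positive definite covariance. For nonempty $T\subseteq S$, let
\[
Y_{T\mid S\setminus T}=Y_T-LY_{S\setminus T}
\]
be the residual of linear regression, so that $L$ is the matrix making it uncorrelated with $Y_{S\setminus T}$. For $T=S$ the residual is $Y$ itself. If $Y$ is Gaussian, the residual has covariance $\Cov(Y_T\mid Y_{S\setminus T})$.

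\begin{fact}[Schur's formula]\label{fact:schur}
$D(Y)=D(Y_{S\setminus T})\,D(Y_{T\mid S\setminus T})$.
\end{fact}
\begin{proof}
Replacing $Y_T$ by its residual is a linear map of determinant $1$ that makes the covariance block diagonal.
\end{proof}

\paragraph{Chain Graphs.}
Let $\C$ be a chain graph on a finite set $V$. For a component $\tau$, let $\Pa(\tau)$ be the set of vertices with an arrow into $\tau$. A union $P$ of components is \emph{ancestral} if $\Pa(\tau)\subseteq P$ for each component $\tau\subseteq P$. An order of the components is \emph{topological} if all its initial segments are ancestral. The set $\Nd(\tau)$ of non-descendants is the largest ancestral set disjoint from $\tau$.

For a random vector $X$ indexed by $V$, define the mean and the \emph{noise} of $\tau$ by
\[
m_\tau=\E[X_\tau\mid X_{\Pa(\tau)}],\qquad Z_\tau=X_\tau-m_\tau,
\]
and put $\Sigma_\tau=\Cov(Z_\tau)=\E\Cov(X_\tau\mid X_{\Pa(\tau)})$. We call $\C$ a \emph{model} of $X$ if, for every component $\tau$,
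\begin{equation}\label{eq:model}
\Sigma_\tau\succ0\qquad\text{and}\qquad \E[Z_\tau\mid X_{\Nd(\tau)}]=0 .
\end{equation}
The first condition is assumed throughout \cite{WB}. The second holds in \eqref{eq:anm}, and more generally in every AMP model, since there $X_\tau$ is independent of its non-descendants given its parents. Both conditions depend only on the distribution of $X$. Primes will mark the objects of a second model $\C'$ of $X$.

\begin{fact}[Pythagoras]\label{fact:pyth}
Let $T$ be a nonempty subset of a component $\tau$. If $W$ is centered and $X_T-W$ is a function of $X_{\Nd(\tau)}$, then
\[
\Cov(W)=\Cov(Z_T)+\Cov(W-Z_T).
\]
\end{fact}
\begin{proof}
The vector $W-Z_T$ is a function of $X_{\Nd(\tau)}$, so it is uncorrelated with $Z_T$ by \eqref{eq:model}.
\end{proof}

An arrow with no effect cannot be identified: two independent standard Gaussians fit both $1\to2$ and $2\to1$. Some form of the following condition is therefore unavoidable.

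\begin{definition}
Consider the matrices $\E\Cov(m_\tau\mid X_P)$, where $P$ is ancestral, $\tau$ is a component outside $P$, and $\Pa(\tau)\not\subseteq P$. A model is \emph{non-degenerate} if they are all nonzero, that is, if no such $m_\tau$ is a function of $X_P$. It is \emph{strongly non-degenerate} if they are all positive definite.
\end{definition}

Both conditions are used in \cite{WB}. The strong one is invoked in the proof of Lemma 3.2 there, and the weak one in the last sentence of the proof of Theorem 4.1. Every linear Gaussian model becomes non-degenerate once its arrows with coefficient zero are deleted.

We say that a class of models is \emph{identifiable} if any two models of the same $X$ in the class have the same components and the same noise. This includes what is required in \cite{WB}, namely the components and a topological order. Indeed, the noise determines the means. In a non-degenerate model, induction on initial segments shows that an order is topological exactly when each $m_\tau$ is a function of the earlier components. In the linear Gaussian case, the edges are then read from the nonzero coefficients of $m_\tau$ and the nonzero off-diagonal entries of $\Sigma_\tau^{-1}$.

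\paragraph{Matrix Algebra.}
Let $d$ be a real function on positive semidefinite matrices of all sizes.

\begin{definition}
The function $d$ is \emph{positive and super-additive} if $d(A)>0$ for $A\succ0$, and $d(A+B)\ge d(A)+d(B)$ for $A,B\succeq0$. It is \emph{strictly increasing} if $d(A+B)>d(A)$ whenever $A\succ0$, $B\succeq0$ and $B\ne0$. A model is \emph{$d$-monotone} if $d(\Sigma_\tau)$ is non-decreasing along some topological order.
\end{definition}

The trace is strictly increasing. So is the determinant, because
\[
\det(A+B)=\det(A)\det(I+A^{-1/2}BA^{-1/2}).
\]
In fact every example listed in \cite{WB} is strictly increasing, except for the projection onto one diagonal entry.\footnote{The remaining examples are $\det^{1/n}$ and the generalized matrix functions, such as the permanent. A generalized matrix function $d$ is a polynomial that is super-additive and satisfies $d\ge\det$ on positive semidefinite matrices \cite{Merris}. Thus $t\mapsto d(A+tB)$ is a non-decreasing unbounded polynomial on $[0,\infty)$, and so it increases strictly. Our proofs do not use this remark.}

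\section{Identifiability with known chain component decomposition}\label{sec:known}

Here the partition of $V$ and the function $d$ are given, as they are in Algorithm 1 of \cite{WB}.

\begin{theorem}\label{thm:known}
The $d$-monotone models with a given set of components are identifiable in each of the following settings:
\begin{enumerate}
\item[(a)] $d$ is strictly increasing and the models are non-degenerate;
\item[(b)] $d$ is positive and super-additive and the models are strongly non-degenerate.
\end{enumerate}
\end{theorem}

We first locate the earliest disagreement between two models. This step does not need their components to coincide, and we will use it again in Section~\ref{sec:general}. Call $\tau$ \emph{shared} if it is a component of both models and $Z_\tau=Z'_\tau$.

\begin{lemma}\label{lem:first}
Let $\C,\C'$ be non-degenerate $d$-monotone models of $X$ whose components are not all shared. After exchanging the models if necessary, there are a set $P$, ancestral in both, and an unshared component $\tau$ of $\C$ outside $P$, such that
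\begin{equation}\label{eq:first}
Z_\tau=X_\tau-\E[X_\tau\mid X_P]
\qquad\text{and}\qquad
d(\Cov Z_\tau)\le d(\Cov Z'_\sigma)
\end{equation}
for every component $\sigma$ of $\C'$ outside $P$.
\end{lemma}
\begin{proof}
Let $P$ be maximal among the unions of shared components that are ancestral in both models. It may be empty, and it is not $V$. Take the first component outside $P$ in each monotone order. Let $\tau$ be one of these two with the least value of $d$, and call its model $\C$. This gives the inequality, and $\Pa(\tau)\subseteq P\subseteq\Nd(\tau)$ gives the equality. If $\tau$ were shared, then $m'_\tau=m_\tau$ would be a function of $X_P$. Non-degeneracy would give $\Pa'(\tau)\subseteq P$, and we could add $\tau$ to $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
By Lemma~\ref{lem:first}, it suffices to show that \eqref{eq:first} forces $Z_\tau=Z'_\tau$. As $P\subseteq\Nd'(\tau)$, Fact~\ref{fact:pyth} applied in $\C'$ gives
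\[
\Cov Z_\tau=\Cov Z'_\tau+B,\qquad B=\Cov(Z_\tau-Z'_\tau).
\]
Suppose $B\neq0$. In case (a), $d(\Cov Z_\tau)>d(\Cov Z'_\tau)$, contrary to \eqref{eq:first}. In case (b), note that $Z_\tau-Z'_\tau=m'_\tau-\E[m'_\tau\mid X_P]$, so $B=\E\Cov(m'_\tau\mid X_P)$. Hence $\Pa'(\tau)\not\subseteq P$ and $B\succ0$, and super-additivity gives the same contradiction. So $B=0$, and the centered vectors $Z_\tau$ and $Z'_\tau$ are equal.
\end{proof}

Taking for $d$ the determinant, or the average of the diagonal entries, gives the two applications to additive noise stated in \cite{WB}.

\begin{corollary}
Non-degenerate additive noise models with given components are identifiable under the condition that $\det\Sigma_\tau$ is non-decreasing along a topological order. They are also identifiable under the condition that all noise coordinates have equal variance.
\end{corollary}

The next proposition shows that (a) covers every possible $d$. In particular, ``strongly'' cannot be deleted from (b), since $d(A)=A_{11}$ is positive and super-additive but not strictly increasing. Thus \cite[Theorem 3.1]{WB} has to be read with the positive definiteness assumption used in its proof.

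\begin{proposition}\label{prop:sharp}
If $d$ is not strictly increasing, then some $X$ has two non-degenerate $d$-monotone linear Gaussian models with the same two components and with arrows in opposite directions.
\end{proposition}
\begin{proof}
Choose $A\succ0$ and a nonzero $B\succeq0$ with $d(A+B)\le d(A)$. Put
\[
G=A+B,\qquad K=G^{1/2}\bigl(G^{-1/2}BG^{-1/2}\bigr)^{1/2}G^{1/2}.
\]
Then $K$ is symmetric and nonzero, and $G-KG^{-1}K=A\succ0$. Let $X$ be centered Gaussian with covariance $\left(\begin{smallmatrix}G&K\\K&G\end{smallmatrix}\right)$, and make each block a complete undirected graph. Regressing either block on the other gives a model with coefficient matrix $KG^{-1}\ne0$ and noise covariances $G$ and $A$, in that order.
\end{proof}

\section{General Identifiability}\label{sec:general}

We now allow the two models to have different components.

\begin{theorem}\label{thm:general}
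The non-degenerate models satisfying the following conditions are identifiable:
\begin{enumerate}
\item[(i)] $D(Z_{T\mid\tau\setminus T})<1$ for each component $\tau$ and each nonempty $T\subsetneq\tau$;
\item[(ii)] $D(Z_\tau)>1$ for each component $\tau$;
\item[(iii)] $D(Z_\tau)$ is non-decreasing along some topological order.
\end{enumerate}
\end{theorem}

In a model \eqref{eq:anm} with Gaussian noise, the quantity in (i) is $\det\Cov(X_T\mid X_{\tau\setminus T},X_{\Pa(\tau)})$, and the quantity in (ii) and (iii) is $\det\Cov(X_\tau\mid X_{\Pa(\tau)})$. These are then exactly the conditions of \cite[Theorem 4.1]{WB}.

\begin{proof}
Suppose that two such models disagree, and take $P$ and $\tau$ from Lemma~\ref{lem:first} with $d=\det$. We show that $\tau$ is shared. Let $\sigma$ be the last component that meets $\tau$ in a topological order of $\C'$, and put
\[
T=\tau\cap\sigma,\qquad W=Z_{T\mid\tau\setminus T}.
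\]
Schur's formula and condition (i) for $\C'$ give
\begin{equation}\label{eq:part}
D(Z'_T)\ge D(Z'_\sigma),\qquad\text{with equality only if }T=\sigma .
\end{equation}
Since $X_\tau-Z_\tau$ is a function of $X_P$, the vector $X_T-W$ is a function of $X_P$ and $X_{\tau\setminus T}$. The set $P$ is ancestral in $\C'$ and disjoint from $\sigma$, and $\tau\setminus T$ lies in components that precede $\sigma$. So both sets lie in $\Nd'(\sigma)$. Applying in turn Fact~\ref{fact:pyth} in $\C'$, \eqref{eq:part} and \eqref{eq:first}, we get
\begin{equation}\label{eq:chain}
D(W)\ \ge\ D(Z'_T)\ \ge\ D(Z'_\sigma)\ \ge\ D(Z_\tau).
\end{equation}
By (ii), $D(W)\ge D(Z'_\sigma)>1$, so condition (i) for $\tau$ forces $T=\tau$. Then $W=Z_\tau$, and equality holds throughout \eqref{eq:chain}. The second equality gives $\tau=\sigma$. The first gives $Z_\tau=Z'_\tau$, by Fact~\ref{fact:pyth} and because the determinant is strictly increasing.
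\end{proof}

\paragraph{Computational Efficiency.}
The proofs above use no algorithm, but they also verify the two algorithms of \cite{WB}, with ties broken arbitrarily. Having selected a set $P\neq V$, initially empty, these algorithms consider
\[
Y=X_{V\setminus P}-\E[X_{V\setminus P}\mid X_P]
\]
and append a set $\tau$ that minimizes $d(\Cov Y_\tau)$. The first algorithm minimizes over the remaining components. The second takes $d=\det$ and minimizes over all nonempty subsets of $V\setminus P$.

Call the true model $\C'$. Assume that it satisfies the hypotheses of the corresponding theorem and, inductively, that $P$ is ancestral. In the monotone order, the first component $\rho$ outside $P$ is a candidate and has $Y_\rho=Z'_\rho$. Hence \eqref{eq:first} holds with $Y_\tau$ in place of $Z_\tau$. This is all that the proof of Theorem~\ref{thm:known} used about $Z_\tau$.

The proof of Theorem~\ref{thm:general} also used that the covariance of $Z_\tau$ is positive definite and that the residuals of its proper parts have $D\le1$. Both hold for $Y_\tau$. First, let $a\ne0$, and let $\sigma$ be the last component on which $a$ does not vanish. Then $a^\top Y$ is $a_\sigma^\top Z'_\sigma$ plus a function of $X_{\Nd'(\sigma)}$, so its variance is positive by \eqref{eq:model}. Thus $\Cov Y\succ0$. Second, minimality gives
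\[
D(Y_{T\mid\tau\setminus T})=D(Y_\tau)/D(Y_{\tau\setminus T})\le1\qquad(\emptyset\ne T\subsetneq\tau).
\]
For either algorithm, then, $\tau$ is a component of $\C'$ and $Y_\tau=Z'_\tau$. So $m'_\tau$ is a function of $X_P$, and $P\cup\tau$ is ancestral by non-degeneracy. This completes the induction.

The running time is as in \cite{WB}. The logarithm of the principal minors of a positive definite matrix is a submodular set function, and a submodular function can be minimized with polynomially many evaluations and arithmetic operations \cite{Schrijver}. Forcing each vertex into the set in turn excludes the empty set. Given $\Cov Y$, each step of the second algorithm therefore takes polynomial time.

\section{Conclusion}

Both identifiability theorems follow from comparing the noise of two models where they first disagree. For unknown components, the comparison is the single line \eqref{eq:chain}, and it needs nothing from the Markov property beyond \eqref{eq:model}. Our results concern the exact distribution. We have not studied how many samples are needed to recover the components.

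\end{document}
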